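\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\bb}{\overline\beta}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\wY}{\widetilde Y}

\begin{document}
\title{Social Interactions Models with Group Fixed Effects\\ beyond the Uniqueness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper develops inference on peer effects in a binary choice network game with group fixed effects and multiple equilibria. Lin, Shi and Zheng (2026) justify a debiased nested pseudo likelihood estimator when the peer effect is below $4$ in absolute value and the number of groups $G$ is proportional to the group size $n$. We replace $4$ by $4/\min\{1,\lambda\}$, where $\lambda$ bounds the spectral norm of the demeaned interaction matrices. Below this threshold, an iterated bootstrap correction gives a $\sqrt{nG}$-consistent, asymptotically normal and correctly centered estimator, with valid bootstrap intervals. The result permits any equilibrium selection, networks of bounded degree, and any $G$ between $1$ and $\exp(n^c)$. The threshold is sharp: above it, no estimator is uniformly consistent over this class of networks. An extension covers peer effects of any strength in networks with well-connected communities or large degrees.

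\medskip
\noindent\textbf{Keywords:} Incidental Parameters, Iterated Bootstrap, Multiple Equilibria, Nested Pseudo Likelihood, Social Interactions

\noindent\textbf{JEL Classifications:} C23, C31, C35, C57.
\end{abstract}

\section{Introduction}

Studies of peer effects in binary decisions usually observe many separate networks, such as schools or villages, whose members share an unobserved environment. If decisions come from a game of incomplete information, the choice probabilities solve a fixed point problem. If the environment is captured by group fixed effects, the slope estimates carry an incidental parameter bias. Lin, Shi and Zheng (2026), henceforth LSZ, treat the two features together. For $G$ groups of $n$ individuals with logistic shocks, their Theorem 1 states that the nested pseudo likelihood (NPL) estimator is asymptotically normal around a bias, and that the parametric bootstrap removes the bias and estimates the sampling distribution. The theorem requires $G/n\to c\in(0,\infty)$ and a peer effect satisfying $|\bb|<4$.

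The last condition makes the equilibrium unique. It therefore excludes a leading prediction of the model, namely that similar groups can settle at very different levels of behavior (Brock and Durlauf, 2001). The condition is hardest to remove in sparse networks, where the average choice of a few friends is an inconsistent measure of an individual's belief.

Our starting point is that a fixed effect can absorb multiplicity. We index the equilibria of a group by its mean choice probability, in place of its fixed effect. With the mean held fixed, feedback operates only through the demeaned interaction matrix. If that matrix has spectral norm at most $\lambda$, the mean determines every choice probability as long as $|\bb|\lambda<4$, although one value of the fixed effect may support several equilibria.

We obtain three results. First, debiased inference remains valid for $|\bb|<4/\min\{1,\lambda\}$, whichever equilibria the groups play. These may be unstable or lie at a tipping point. For a typical regular network with ten friends per person, the admissible range grows from $4$ to about $6.7$. The number of groups may be fixed or as large as $\exp(n^c)$. Second, the threshold cannot be raised, for any value of $\lambda$. Third, additional structure allows one to pass it. By holding a vector of local averages fixed along with the mean, we cover peer effects of any bounded strength, including on some bounded-degree networks with $2^{n^{1-\gamma}}$ equilibria per group, for arbitrarily small $\gamma>0$.

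The proof must control the bias and the variance of a bootstrap whose depth may grow, with discrete data and a nuisance parameter of dimension up to $n+1$ per group. We do this by replacing each Bernoulli variable with a bounded complex variable that has the same moments and depends holomorphically on the success probability.

\subsection{Related literature}

The closest work is LSZ, who build on the NPL method of Aguirregabiria and Mira (2007) and the bootstrap of Higgins and Jochmans (2024). A contraction condition like theirs appears in Lee, Li and Lin (2014), Lin and Xu (2017), Xu (2018) and, recently, Qi (2026). Bisin, Moro and Topa (2011), Menzel (2016) and Kojevnikov and Song (2023) allow multiple equilibria when players respond to large reference groups. Volpe (2026) studies interactions among finitely many types with unobserved network effects, and treats realized averages as noisy measures of beliefs. We also use realized averages, but we do not need any individual's belief to be well measured by her friends' choices.

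Spectral conditions for uniqueness in network games are given by Bramoull\'e, Kranton and D'Amours (2014) and Parise and Ozdaglar (2019). Trading an intercept for an observed share goes back to Berry (1994). For sampling from Ising models, Bauerschmidt, Bodineau and Dagallier (2023) pass the uniqueness threshold by fixing the mean, and Koehler, Lee and Risteski (2022) separate a low-rank part of the interaction matrix from a part of small norm. Our stability condition transfers these ideas to estimation in a game.

Higher-order bias corrections for fixed effects models are developed by Bonhomme, Jochmans and Weidner (2024, 2026) and, for average effects, by Beyhum, Dhaene, Pakel and Weidner (2026). They start from a likelihood indexed by the slopes and the fixed effects, which a game with unrestricted selection does not supply. We use the iterated bootstrap (Hall and Martin, 1988), studied for the binomial model by Jiao and Han (2020). Analyzing it through smooth random maps is an idea of Koltchinskii and Zhilova (2021), and Koltchinskii (2022) notes that such maps are hard to construct outside Gaussian and shift-type models. Lemma \ref{lem:bern} provides a complex-valued substitute for binary data.

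Section \ref{sec:model} presents the model and the algorithms, Section \ref{sec:theory} states the results, and Section \ref{sec:concl} concludes. All proofs are in Appendices \ref{app:main} and \ref{app:lemmas}.

\section{Social Interactions Models}\label{sec:model}

Group $g\in[G]=\{1,\dots,G\}$ has $n$ members, a covariate matrix $X_g$ with rows $X_{ig}'$, and an interaction matrix $W^g$ with nonnegative entries, zero diagonal and row sums at most one. The row-normalized friendship matrix of LSZ is the leading example. Choices follow
\begin{equation}\label{eq:model}
Y_{ig}=1\{\bb_0(W^gP_{g0})_i+X_{ig}'\beta_0+\mu_{g0}>\varepsilon_{ig}\},
\end{equation}
where the private shocks $\varepsilon_{ig}$ are independent with logistic distribution function $\Lambda$. The vector of conditional choice probabilities (CCPs) $P_{g0}$ is \emph{any} solution of
\begin{equation}\label{eq:eqm}
P_{g0}=\Lambda(\bb_0W^gP_{g0}+X_g\beta_0+\mu_{g0}\one).
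\end{equation}
Selection may be random, may depend on all public information, and may be correlated across groups, provided that it is independent of the private shocks. We condition throughout on $(X_g,W^g,\mu_{g0},P_{g0})_{g\in[G]}$, so the $Y_{ig}$ are independent Bernoulli variables. The target is $\theta_0=(\bb_0,\beta_0')'\in\Theta$, whose dimension is fixed.

For an $n$-vector $x$, write $\av x=n^{-1}\sum_ix_i$, $|x|_\alpha=(n^{-1}\sum_i|x_i|^\alpha)^{1/\alpha}$ and $|x|_\infty=\max_i|x_i|$. The induced operator norm is $\|\cdot\|_\alpha$, and $\|\cdot\|$ is the unnormalized Euclidean norm. Let $M=I-\one\one'/n$.

\subsection{Nested Pseudo Likelihood with Anchored CCPs}

The researcher chooses a decomposition $W^g=A^g+R^g$ without using the outcomes. The \emph{anchor} $A^g$ is the part of the interaction to be measured from observed choices. Our main case is $A^g=0$. Put
\[
S_gy=(A^gy,\av y),\qquad u_{g0}=S_gP_{g0},\qquad \widehat u_g=S_gY_g .
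\]
For $u=(v,s)\in\R^n\times(0,1)$, let $P_g(\theta,u)$ be the vector $P$ that, together with some scalar $\mu$, solves
\begin{equation}\label{eq:ccp}
P=\Lambda\big(\bb(R^gP+v)+X_g\beta+\mu\one\big),\qquad \av P=s .
\end{equation}
Under our assumptions it exists and is unique (Lemma \ref{lem:ccp}). For $s\in\{0,1\}$ set $P_g(\theta,u)=s\one$. Every equilibrium satisfies $P_{g0}=P_g(\theta_0,u_{g0})$, so $u_{g0}$ records both the fixed effect and the selection. Define
\[
Z_g(\theta,u)=\big[\,R^gP_g(\theta,u)+v,\ X_g\,\big],\qquad
F_g(\theta,u,y)=\frac1nZ_g(\theta,u)'\big(y-P_g(\theta,u)\big).
\]
When $A^g=0$, the constraint $\av P=\av{Y_g}$ is the NPL first-order condition for $\mu_g$, and $\sum_gF_g(\theta,\widehat u_g,Y_g)=0$ is the one for $\theta$.

\subsection{Bias Correction and Bootstrap}

A \emph{draw at} $(\theta,u)$ for group $g$ is a pair $(Y^*,u^*)$ with
\begin{equation}\label{eq:draw}
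Y_i^*\sim\text{Bernoulli}\big(P_{ig}(\theta,u)\big)\text{ independently},\qquad u^*=u+S_g\big(Y^*-P_g(\theta,u)\big).
\end{equation}
The last coordinate of $u^*$ equals $\av{Y^*}\in[0,1]$, so draws can be repeated. The observed pair $(Y_g,\widehat u_g)$ is a draw at $(\theta_0,u_{g0})$.

\begin{algo}[Debiased NPL of depth $L\ge1$]\label{alg:est}\leavevmode
\begin{enumerate}
\item Compute a pilot $\widetilde\theta$ minimizing $\sum_g|Y_g-P_g(\theta,\widehat u_g)|_2^2$ over $\Theta$.
\item Given $\theta$, start from $(Y_g^{(0)},u_g^{(0)})=(Y_g,\widehat u_g)$ and let $(Y_g^{(t+1)},u_g^{(t+1)})$ be a draw at $(\theta,u_g^{(t)})$. With $\E^*$ the expectation over these draws, set
\[
\Psi_g(\theta)=\sum_{t=0}^L(-1)^t\binom Lt\E^*F_g(\theta,u_g^{(t)},Y_g^{(t)}),\qquad \Psi(\theta)=\frac1G\sum_{g}\Psi_g(\theta).
\]
\item Output the zero $\widehat\theta$ of $\Psi$ in $\Theta$ nearest to $\widetilde\theta$, or $\widetilde\theta$ if there is no zero.
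\end{enumerate}
\end{algo}

\begin{algo}[Bootstrap interval for $a'\theta_0$]\label{alg:boot}
For each group independently, take a draw at $(\widehat\theta,\widehat u_g)$. Run Algorithm \ref{alg:est} with these draws in place of $(Y_g,\widehat u_g)$ to obtain $\widehat\theta^b$. The endpoints of the interval are $a'\widehat\theta$ minus the upper and lower conditional quantiles of $a'(\widehat\theta^b-\widehat\theta)$.
\end{algo}

Ties are broken by any measurable rule. Neither algorithm enumerates equilibria. The expectations $\E^*$ are finite sums, and our theory concerns their exact values.

\section{Large Sample Theory}\label{sec:theory}

We let $n\to\infty$ with $G=G(n)\ge1$. Networks, covariates, true parameters and selected equilibria may change with $n$. The constants $0<c<C<\infty$ do not depend on $n$ or $g$.

\begin{assumption}\label{as:basic}
(i) $\|X_{ig}\|\le C$ and $|\mu_{g0}|\le C$. (ii) $\Theta$ is a fixed compact convex set containing the ball of radius $c$ about $\theta_0$. (iii) The column sums of $W^g$ are at most $C$.
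\end{assumption}

These boundedness conditions correspond to Assumption 1(i), (ii) and (v) of LSZ. Write $B=\max_{\theta\in\Theta}|\bb|$. The next assumption takes the place of their uniqueness and isolation conditions.

\begin{assumption}\label{as:stab}
(i) For some $d=d(n)\le n$, we have $|A^g_{ij}|\le C/d$, and the absolute row and column sums of $A^g$ are at most $C$.

(ii) There are fixed exponents, either $q=2<p\le\infty$, or $q=p=\infty$ with all $A^g=0$, with the following property. For each $c_0>0$ there is $C$ such that
\begin{equation}\label{eq:stab}
|x|_\alpha\le C\big(|(D^{-1}-\bb R^g)x-\nu\one|_\alpha+|\av x|\big),\qquad\alpha\in\{p,q\},
\end{equation}
for all $x\in\R^n$, $\nu\in\R$, $|\bb|\le B$ and diagonal $D$ with diagonal entries in $[c_0,1/4]$.
\end{assumption}

Part (i) says that each anchor is measured with variance of order $1/d$. Part (ii) asks the linearized game to be stable when the anchors and the mean are held fixed. The Jacobian of the original system \eqref{eq:eqm} may be singular.

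At a point $(\theta,u)$, let $D_g=\operatorname{diag}\{P_{ig}(1-P_{ig})\}$. By \eqref{eq:stab}, the square linear system
\begin{equation}\label{eq:border}
(D_g^{-1}-\bb R^g)x-\nu\one=w,\qquad\av x=\sigma
\end{equation}
in $(x,\nu)$ has a unique solution. Write it as $x=\Pi_gw+\phi_g\sigma$, and put
\begin{gather*}
T_g=\big(I-\bb\,\Pi_gA^g-\phi_g\one'/n\big)'Z_g,\\
H_n=\frac1{nG}\sum_gZ_g'\Pi_gZ_g,\qquad
\Omega_n=\frac1{nG}\sum_gT_g'D_gT_g,\qquad
V_n=H_n^{-1}\Omega_n(H_n^{-1})'.
\end{gather*}
Unless stated otherwise, these are evaluated at $(\theta_0,u_{g0})$, where $Z_g=[W^gP_{g0},X_g]$. Evaluating $V_n$ at $(\widehat\theta,\widehat u_g)$ defines $\widehat V$.

\begin{assumption}\label{as:rank}
(i) The smallest eigenvalue of $(nG)^{-1}\sum_gZ_g'MZ_g$ is at least $c$. (ii) The smallest singular value of $H_n$ is at least $c$.
\end{assumption}

\begin{assumption}\label{as:rate}
Let $\epsilon_n^2=n^{2/p}\log(nG)/d$. Either (i) $L$ is fixed and $nG\,\epsilon_n^{4L+2}\to0$, or (ii) $L=\lceil\log(nG)\rceil$ and $L\epsilon_n\to0$.
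\end{assumption}

Assumption \ref{as:rank}(i) requires within-group variation in the regressors. Part (ii) is the counterpart of the invertible concentrated Hessian in LSZ.

\subsection{Primitive Conditions}

\begin{proposition}\label{prop:prim}
Under Assumption \ref{as:basic}, Assumption \ref{as:stab} holds in each of the following cases, where $\lambda$ and $\gamma$ are constants.
\begin{enumerate}[label=(\alph*),font=\upshape]
\item $B<4$. Take $A^g=0$, $d=n$ and $p=q=\infty$.
\item $\|MW^g\|_2\le\lambda$ for all $g$, and $B\lambda<4$. Take $A^g=0$, $d=n$, $q=2$ and any $p>2$ with $B\lambda^{2/p}2^{1-2/p}<4$.
\item Each group is partitioned into communities of at least $d$ members, $J^g$ is the matrix that averages within communities, $\|(I-J^g)W^g\|_2\le\lambda\le2$, and $B\lambda^\gamma2^{1-\gamma}<4$ for some $\gamma\in(0,1)$. Take $A^g=J^gW^g$, $q=2$ and $p=2/\gamma$.
\item $W^g_{ij}\le1/d$ for all $i,j,g$, where $d\le n$, and $B$ is arbitrary. Take $A^g=W^g$, $q=2$ and $p=\infty$.
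\end{enumerate}
In case (a), Assumption \ref{as:rank}(ii) implies \ref{as:rank}(i). In cases (b)--(d), \ref{as:rank}(i) implies \ref{as:rank}(ii).
\end{proposition}

Case (a) is the setting of LSZ. Case (b) goes beyond it with bounded degrees. For fixed $N\ge3$ and $\eta>0$, the nontrivial adjacency eigenvalues of a uniformly drawn $N$-regular graph are at most $2\sqrt{N-1}+\eta$ in absolute value, with probability tending to one (Friedman, 2008). For networks with this property and small $\eta$, case (b) covers any $B<2N/\sqrt{N-1}$. This bound is $5$ for $N=5$, about $6.7$ for $N=10$, and $10.4$ for $N=26$.

Multiple equilibria do occur in this range. Suppose $W^g\one=\one$ and $\bb_0>4$, and choose $t\in(0,1/2)$ with $\Lambda(\bb_0t)>1/2+t$. If $|X_g\beta_0+(\mu_{g0}+\bb_0/2)\one|_\infty$ is small enough, the map in \eqref{eq:eqm} preserves both $[0,1/2-t]^n$ and $[1/2+t,1]^n$, and has a fixed point in each. For any $B$ and $\gamma$, case (c) covers disjoint unions of the above regular networks with a large but fixed $N$. With communities of size $d$, the same argument gives at least $2^{n/d}$ equilibria.

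The rank condition can hold at all equilibria at once. Suppose that the covariate is a scalar with values $\pm1$, that $|\beta_0|\ge c$ and that $W^g\one=\one$. Appendix \ref{app:prim} shows that Assumption \ref{as:rank}(i) then holds whenever the Gram matrix of $(\one,X_g,W^gX_g)$, divided by $n$, has eigenvalues at least $c$ in every group.

\subsection{Inference under Arbitrary Equilibrium Selection}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:basic}--\ref{as:rate}, the following hold.
\begin{enumerate}[label=(\alph*),font=\upshape]
\item The matrices $V_n$ are bounded, and
\[
\sqrt{nG}\,(\widehat\theta-\theta_0)=H_n^{-1}\frac1{\sqrt{nG}}\sum_gT_g'(Y_g-P_{g0})+o_p(1).
\]
Along any subsequence on which $V_n\to V$, the limit distribution is $N(0,V)$.
\item $\widehat V-V_n=o_p(1)$.
\item If $a$ is a unit vector with $\liminf a'V_na>0$, then $\sqrt{nG}\,a'(\widehat\theta-\theta_0)/(a'\widehat Va)^{1/2}\overset d\to N(0,1)$ and
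\[
\sup_{x\in\R}\Big|\Pr\big(\sqrt{nG}\,a'(\widehat\theta^b-\widehat\theta)\le x\mid\text{data}\big)-\Pr\big(\sqrt{nG}\,a'(\widehat\theta-\theta_0)\le x\big)\Big|=o_p(1).
\]
If all $A^g=0$, every unit vector $a$ satisfies the condition.
\end{enumerate}
\end{theorem}

Cases (a) and (b) of Proposition \ref{prop:prim} use the same estimator. Together they extend the centered limit and the bootstrap consistency in Theorem 1 of LSZ from $B<4$ to $B\min\{1,\lambda\}<4$. The linear term does not depend on $L$, so deeper correction has no first-order cost in variance. Since the theorem holds along every admissible sequence, it is uniform over admissible selections.

The restriction $G/n\to c$ is also removed. Assumption \ref{as:rate}(ii) amounts to the following.
\begin{center}
\begin{tabular}{lll}
\hline
Case & Peer effect & Growth condition\\ \hline
(a) any network & $B<4$ & $\log^3G=o(n)$\\
(b) spectral bound & $B\lambda<4$ & $\log^3G=o(n^{1-2/p})$\\
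(c) communities & $B\lambda^\gamma2^{1-\gamma}<4$ & $n^\gamma\log^3(nG)=o(d)$\\
(d) large degrees & any $B$ & $\log^3(nG)=o(d)$\\ \hline
\end{tabular}
\end{center}
In cases (a) and (b), a fixed depth handles any polynomial growth of $G$. In case (a), $L=1$ suffices if $G=o(n^2/\log^3n)$. We do not claim that these growth conditions are optimal. Unlike LSZ, we correct the estimating equation, and we do not derive a formula for the bias of the uncorrected estimator.

\subsection{Sharpness of the Threshold}

\begin{theorem}\label{thm:lower}
Fix $\lambda>0$ and $\bb_*>4/\min\{1,\lambda\}$. Let the covariate be scalar and let $(\bb_*,0)'$ be interior to $\Theta$. There are $\eta,c,C>0$ and, for all large $n$ divisible by four, covariates and row-stochastic networks with $\|MW^g\|_2\le\lambda$, such that for every sequence $G(n)$ and every estimator $\check\theta$,
\[
\liminf_{n}\ \sup\ \Pr\big(\|\check\theta-\theta_0\|\ge\eta\big)\ge1/2 .
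\]
The supremum is over all $(\theta_0,\mu_{g0},P_{g0})_{g\in[G]}$ satisfying \eqref{eq:eqm} and Assumptions \ref{as:basic} and \ref{as:rank}(i).
\end{theorem}

Thus, for $\lambda\le1$, the same primitive assumptions give $\sqrt{nG}$-inference below $4/\lambda$ and do not give consistency above it. The statement concerns the worst network in the class, and so is compatible with cases (c) and (d). The construction uses unstable as well as stable equilibria. Its network consists of unweighted mutual pairs when $\lambda\ge1$ and is weighted when $\lambda<1$.

\subsection{Inference with Latent Structures}

LSZ apply their theorem after sorting the groups into $K_0$ latent clusters with distinct slopes. This remains possible here. Let $\widetilde\theta_g$ be the pilot computed from group $g$ alone. Link $g$ and $g'$ if $\|\widetilde\theta_g-\widetilde\theta_{g'}\|\le(\log(nG)/d)^{1/8}$, and take the connected components as estimated clusters.

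\begin{corollary}\label{cor:latent}
Suppose that each cluster contains at least $cG$ groups and satisfies Assumptions \ref{as:basic}--\ref{as:rate} with a common $d$, that the cluster slopes are at least $c$ apart, and that every $Z_g'MZ_g/n$ has eigenvalues at least $c$. Then $K_0$ and all memberships are recovered with probability tending to one, and Theorem \ref{thm:main} holds within each estimated cluster.
\end{corollary}

\section{Conclusion}\label{sec:concl}

With group fixed effects, inference on peer effects does not require a unique equilibrium. It is enough that the choice probabilities be stably determined by averages that can be measured. When only the group mean is used, this gives the sharp threshold $4/\min\{1,\lambda\}$. Efficient instruments, the simulation error in $\E^*$, and the finite sample behavior of the procedure are not studied here.

\appendix
\section*{Appendices}
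\numberwithin{equation}{section}

Constants may change from line to line and never depend on $n$, $g$, $L$ or the indices $j,k$. We drop $g$ when considering one group. We use $|x|_1\le|x|_2\le|x|_q\le|x|_p\le|x|_\infty\le n^{1/p}|x|_p$ freely. The matrices $W$, $A$ and $R$ have bounded absolute row and column sums, so all their operator norms $\|\cdot\|_\alpha$ are bounded. For $\omega=(\theta,v,s)$ let $|\omega|_\alpha=\|\theta\|+|v|_\alpha+|s|$. We regard $u$ and $Sx$ as vectors of this kind with zero $\theta$-component. The derivative of $f$ in direction $\dot\omega$ is $df[\dot\omega]$, and $\odot$ is the entrywise product.

\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Proposition \ref{prop:prim}}\label{app:prim}

Assumption \ref{as:stab}(i) is immediate except in case (c). There $A_{ij}$ is at most $1/d$ times the $j$th column sum of $W$, the row sums of $A$ are at most one, and $A$ has the column sums of $W$.

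For part (ii), let $\widetilde R=MW$ in case (b) and $\widetilde R=R$ otherwise. Replacing $R$ by $\widetilde R$ in \eqref{eq:stab} or \eqref{eq:border} only changes $\nu$. In all cases there is a constant $\rho<1$ with $B\|\widetilde R\|_\alpha\le4\rho$ for $\alpha\in\{p,q\}$. In (b) and (c) this follows from $\|\widetilde R\|_\infty\le2$ and the Riesz--Thorin inequality $\|\widetilde R\|_p\le\|\widetilde R\|_2^{2/p}\|\widetilde R\|_\infty^{1-2/p}$. Hence $K=D^{-1}-\bb\widetilde R$ has inverse $(I-\bb D\widetilde R)^{-1}D$, which is bounded in both norms.

We claim that $\av{K^{-1}\one}\ge c$. In cases (b)--(d), $x=K^{-1}\one$ satisfies
\[
\av x=n^{-1}x'Kx\ge4(1-\rho)|x|_2^2,\qquad 1=|Kx|_2\le C|x|_2 .
\]
In case (a), $K^{-1}\one=D(I-\bb WD)^{-1}\one$. The matrix $N=|\bb|WD$ is nonnegative with row sums at most $\rho$. So $(I-\bb WD)^{-1}\one$ equals $\sum_{k\ge0}N^k\one\ge\one$ if $\bb\ge0$, and $\sum_{k\ge0}N^{2k}(\one-N\one)\ge(1-\rho)\one$ if $\bb<0$. This proves the claim.

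Now let $w=Kx-\nu\one$, so that $x=K^{-1}w+\nu K^{-1}\one$. Taking means gives $|\nu|\le C(|w|_\alpha+|\av x|)$, and \eqref{eq:stab} follows.

For the last assertions, fix a unit vector $a$. In cases (b)--(d), $x=\Pi Za$ has mean zero and satisfies $Kx=Za+\nu\one$. Thus $MZa=MKx$, and
\[
n^{-1}a'Z'\Pi Za=n^{-1}x'Kx\ge4(1-\rho)|x|_2^2\ge c|MZa|_2^2 .
\]
Averaging over groups gives $a'H_na\ge c$. In case (a), $\|W\|_\alpha\le C^{1/\alpha}$ by Riesz--Thorin, so the argument above also proves \eqref{eq:stab} for a large finite $\alpha\ge2$. Since $\Pi\one=0$ and $Z$ has bounded entries, Jensen's inequality gives
\[
c\le\|H_na\|\le\frac CG\sum_g|MZ_ga|_\alpha\le C\Big(\frac1G\sum_g|MZ_ga|_2^2\Big)^{1/\alpha}.
\]
This proves the proposition.\qed

\medskip
We also verify the example with a binary covariate. Let $WP_0=a_1\one+a_2X+e$ be the least squares decomposition. Its coefficients are bounded. As $X$ takes two values, \eqref{eq:eqm} gives $|P_0-a_3\one-a_4X|_2\le C|e|_2$ for some $a_3,a_4$ with $|a_4|\ge c|\bb_0a_2+\beta_0|$. Applying $W$ yields $|(a_1-a_3)\one+a_2X-a_4WX|_2\le C|e|_2$. The Gram condition implies $|a_2|+|a_4|\le C|e|_2$, whence $|\beta_0|\le C|e|_2$. So $|e|_2\ge c$, and together with $|MX|_2\ge c$ this gives Assumption \ref{as:rank}(i).

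\subsection{Proof of Theorem \ref{thm:main}}

We work in a larger model, which also contains the bootstrap. Let
\[
\mathcal U=\{(v,s):|v|_\infty\le1/c_1,\ c_1\le s\le1-c_1\},
\]
and let $\mathcal U'$ be the same set with $c_1/2$ in place of $c_1$. In the larger model the $u_{g0}$ are arbitrary points of $\mathcal U$, $P_{g0}=P_g(\theta_0,u_{g0})$, and the $(Y_g,\widehat u_g)$ are independent draws at $(\theta_0,u_{g0})$. By Assumption \ref{as:basic} the game is a special case, for a small constant $c_1$. On $\Theta\times\mathcal U'$ all CCPs lie in $[c,1-c]$, because their log-odds differ from one another by at most $C$ and their mean is $s$.

Put $m=\lceil\log(nG)\rceil$ and $\tau=\sqrt{\log(nG)/d}$, so that $\epsilon_n=n^{1/p}\tau$. We need four lemmas.

\begin{lemma}\label{lem:ccp}
System \eqref{eq:ccp} has a unique solution. It is real analytic in $\omega=(\theta,v,s)$, with
\begin{equation}\label{eq:dP}
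dP[\dot\omega]=\Pi(Z\dot\theta+\bb\dot v)+\phi\dot s .
\end{equation}
Given a center $\omega_0\in\Theta\times\mathcal U'$, let $\B(t)$ be the complex ball $\{|\omega-\omega_0|_p<tn^{-1/p}\}$. For a constant $r\in(0,c_1/4)$, $P$ extends holomorphically to $\B(r)$. On this ball $|P|_\infty\le1$, $Z$ has bounded entries, and $|dP[\dot\omega]|_\alpha\le C|\dot\omega|_\alpha$ for $\alpha\in\{p,q\}$.
\end{lemma}

In particular, $P$ and the columns of $Z$ are Lipschitz in both norms on the convex set $\Theta\times\mathcal U'$.

\begin{lemma}\label{lem:bern}
There is a complex random function $\wY(\pi)$, holomorphic in $|\pi|<2$, such that $\E\wY(\pi)^k=\pi$ for every integer $k\ge1$, and $|\wY|+|\partial_\pi\wY|\le C_Y$ for $|\pi|\le1$. For a vector $P$, let $\wY(P)$ use an independent copy in each coordinate. If $P\in[0,1]^n$, the $Y_i\sim\mathrm{Bernoulli}(P_i)$ are independent, and $Q$ is a real polynomial, then
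\[
\E Q(Y)=\E Q(\wY(P)),\qquad\operatorname{Var}Q(Y)\le C\,\E\|\nabla Q(\wY(P))\|^2 ,
\]
with an absolute constant $C$.
\end{lemma}

\begin{lemma}\label{lem:noise}
Let $x$ have independent, centered complex entries bounded by a constant. Let $h$ be a nonrandom vector and $e_i$ a coordinate vector. Then
\begin{gather*}
\big(\E|Sx|_\infty^{2m+2}\big)^{1/(2m+2)}\le C\tau,\qquad\E|S(x\odot h)|_q^2\le C|h|_2^2/d,\\
|Sh|_q\le C|h|_2,\qquad|Se_i|_q\le C(nd)^{-1/2}.
\end{gather*}
\end{lemma}

To state the last lemma, let $b_0=F$ and
\begin{equation}\label{eq:brec}
b_{j+1}(\theta,u)=\E\big[b_j(\theta,u^*,Y^*)-b_j(\theta,u,Y^*)\big],
\end{equation}
where $(Y^*,u^*)$ is a draw at $(\theta,u)$, and $b_j$ ignores its last argument when $j\ge1$. Since $\E F(\theta,u,Y^*)=0$, the chain started at $u$ satisfies
\begin{equation}\label{eq:bchain}
b_j(\theta,u)=\sum_{t=1}^j(-1)^{j-t}\binom{j-1}{t-1}\E^*F(\theta,u^{(t)},Y^{(t)}),\qquad j\ge1 .
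\end{equation}
Using $\sum_{j=t}^L\binom{j-1}{t-1}=\binom Lt$, we obtain
\begin{equation}\label{eq:Psib}
\Psi_g(\theta)=\sum_{j=0}^L(-1)^jb_j(\theta,\widehat u_g,Y_g).
\end{equation}

We approximate $b_j$ by truncating Taylor series. For $f(\omega,y)$ holomorphic in $\omega$ and affine in $y$, define
\[
Q_kf(\omega,y)=\frac1{k!}\,\partial_z^kf(\omega+z\zeta,y)\big|_{z=0},\qquad\zeta=S\big(y-P(\omega)\big).
\]
This is a polynomial in $y$. Set
\[
f_0=F,\qquad f_{j+1}(\omega)=\sum_{k=1}^m\E\,Q_kf_j\big(\omega,\wY(P(\omega))\big).
\]
Each $f_j$ is holomorphic on $\B(r)$. At real points with $\theta\in\operatorname{int}\Theta$, Lemma \ref{lem:bern} lets us replace $\wY$ by Bernoulli variables. There $f_j$ is real and is determined by the real function $P$, so it does not depend on the center.

Let $[f]_t$ be the smallest constant such that
\[
\|df[\dot\omega,\dot y]\|\le[f]_t\,(|\dot\omega|_q+|\dot y|_2)\quad\text{for }\omega\in\B(t),\ |y|_\infty\le C_Y ,
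\]
where we take $C_Y\ge1$. Put $\delta=r/(2L+2)$, $r_j=r-j\delta$ and $\chi=n^{1/p}|\zeta|_p/\delta$. By Lemma \ref{lem:noise}, for $y=\wY(P(\omega))$, and for Bernoulli $y$ at real $\omega$,
\begin{equation}\label{eq:chi}
\E\chi^k\le\kappa^k\quad(k\le2m+2),\qquad\kappa=C_0L\epsilon_n ,
\end{equation}
with a large constant $C_0$. Assumption \ref{as:rate} gives $\kappa\to0$ and $\sqrt{nG}(C\kappa)^{2L+1}\to0$ for every $C$. For large $n$, we also have $L\le m$ and $d^{-1/2}\le\kappa$.

\begin{lemma}\label{lem:iter}
For all large $n$ and every center $\omega_0=(\theta,u)\in\operatorname{int}\Theta\times\mathcal U'$:
\begin{enumerate}[label=(\alph*),font=\upshape]
\item $[f_0]_r\le C$, and $\sup_{\B(r_j)}\|f_j\|+[f_j]_{r_j}\le(C\kappa)^{2j-1}$ for $1\le j\le L+1$;
\item $\|b_j(\omega_0)-f_j(\omega_0)\|\le(nG)^{-2}$ for $1\le j\le L$;
\item if $(Y^*,u^*)$ is a draw at $\omega_0$ and $0\le j\le L$, then
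\[
\E\Big\|b_j(\theta,u^*,Y^*)-\sum_{k=0}^mQ_kf_j(\omega_0,Y^*)\Big\|\le(nG)^{-2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\xi_g=Y_g-P_{g0}$. By Lemma \ref{lem:noise}, Markov's inequality and a union bound, the event
\[
\mathcal E=\{\max_g|\widehat u_g-u_{g0}|_\infty\le C\tau\}
\]
has probability at least $1-Ge^{-2m}\to1$ for a suitable $C$. On $\mathcal E$, every $\widehat u_g$ lies in $\mathcal U'$ when $n$ is large.

\medskip\noindent\emph{Step 1: the estimating function at $\theta_0$.}
Fix a group, take $\omega_0=(\theta_0,u_0)$, and define the polynomial
\[
Q(y)=\sum_{j=0}^L(-1)^j\sum_{k=0}^mQ_kf_j(\omega_0,y).
\]
By \eqref{eq:Psib} and Lemma \ref{lem:iter}(c), $\E\|\Psi_g(\theta_0)-Q(Y)\|\le(L+1)(nG)^{-2}$. The mean of $Q$ telescopes:
\[
\E Q(Y)=f_1+\sum_{j=1}^L(-1)^j(f_j+f_{j+1})=(-1)^Lf_{L+1}(\omega_0).
\]
By Lemma \ref{lem:iter}(a), it is $o((nG)^{-1/2})$ uniformly in $g$.

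We next bound the gradient of $Q(y)-n^{-1}T'\xi$, where $\xi=y-P_0$. By \eqref{eq:dP},
\[
Q_0f_0+Q_1f_0=n^{-1}T'\xi+n^{-1}(\xi'\Gamma\xi)\,\iota .
\]
Here $\iota=(1,0,\dots,0)'$, and $\Gamma h$ is the derivative of the first column of $Z$ in direction $Sh$. Lemmas \ref{lem:ccp} and \ref{lem:noise} give $|\Gamma e_i|_2\le C(nd)^{-1/2}$, so $\sum_{i,l}\Gamma_{il}^2\le Cn/d$. At $y=\wY(P_0)$ the entries of $\xi$ are independent, centered and bounded. The gradient $n^{-1}(\Gamma+\Gamma')\xi$ of the quadratic term therefore has mean square at most $C/(nd)\le C\kappa^2/n$.

The terms $Q_0f_j$ with $j\ge1$ are constant. For $k\ge1$, the derivative of $Q_kf_j(\omega_0,y)$ in direction $\dot y$ is the coefficient of $z^k$ in
\[
df_j[0,\dot y]+z\,df_j[S\dot y,0],
\]
with $df_j$ evaluated at $(\omega_0+z\zeta,y)$. For $|z|\le1/\chi$, the point $\omega_0+z\zeta$ lies in $\B(r_j)$. Cauchy's estimate and $|S\dot y|_q\le C|\dot y|_2$ bound the coefficient by
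\[
C[f_j]_{r_j}(\chi^k+\chi^{k-1})\,n^{-1/2}\|\dot y\| .
\]
By \eqref{eq:chi}, the gradient of this term has root mean square at most $C[f_j]_{r_j}\kappa^{k-1}n^{-1/2}$. Summing over $j=0$, $k\ge2$ and over $j\ge1$, $k\ge1$ gives at most $C\kappa n^{-1/2}$.

By Lemma \ref{lem:bern}, each coordinate of $Q(Y)-n^{-1}T'\xi$ has variance at most $C\kappa^2/n$. The groups are independent, so
\begin{equation}\label{eq:lin}
\Psi(\theta_0)=\frac1{nG}\sum_gT_g'\xi_g+o_p((nG)^{-1/2}).
\end{equation}
Moreover, $T'h=Z'(h-dP[Sh])$, and Lemmas \ref{lem:ccp} and \ref{lem:noise} yield
\begin{equation}\label{eq:T}
\|T'h\|\le C\sqrt n\,\|h\|,\qquad\|T'e_i\|\le C\sqrt{n/d}.
\end{equation}
Hence $\Omega_n$ and $V_n$ are bounded, and $\Psi(\theta_0)=O_p((nG)^{-1/2})$.

\medskip\noindent\emph{Step 2: local linearity.}
By \eqref{eq:dP},
\[
\partial_\theta F(\omega,Y)=-n^{-1}Z'\Pi Z+n^{-1}\iota\,(Y-P)'R\,\Pi Z .
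\]
At the true values, its average over groups is $-H_n+O_p((nG)^{-1/2})$, because the columns of $R\Pi Z$ are nonrandom and bounded in $|\cdot|_2$.

To compare $\omega\in\Theta\times\mathcal U'$ with $\omega_0$, let $K=D^{-1}-\bb R$. Subtracting two copies of \eqref{eq:border} gives
\begin{equation}\label{eq:res}
\Pi-\Pi_0=-\Pi(K-K_0)\Pi_0,\qquad\phi-\phi_0=-\Pi(K-K_0)\phi_0 .
\end{equation}
Let $\Delta$ be the diagonal of $D^{-1}-D_0^{-1}$. It is bounded, and $|\Delta|_q\le C|\omega-\omega_0|_q$. A column $x$ of $\Pi_0Z_0$ has $|x|_p\le C$. If $p=\infty$, then $|\Delta\odot x|_q\le C|\Delta|_q$. If $p<\infty$, then $q=2$, and H\"older's inequality gives
\[
|\Delta\odot x|_2\le C|\Delta|_{2p/(p-2)}\le C|\Delta|_2^{1-2/p}.
\]
In both cases the columns of $\Pi Z-\Pi_0Z_0$ have $|\cdot|_q$-norm at most $C|\omega-\omega_0|_q^{1-2/p}$. Therefore, on $\mathcal E$,
\[
\|\partial_\theta F(\theta,\widehat u,Y)-\partial_\theta F(\theta_0,u_0,Y)\|\le C(\|\theta-\theta_0\|+\tau)^{1-2/p}.
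\]
For the correction terms, apply Lemma \ref{lem:iter}(a) and (b) with centers on the segment from $(\theta_0,\widehat u)$ to $(\theta,\widehat u)$, where $\theta\in\operatorname{int}\Theta$. On $\mathcal E$ this gives
\[
\sum_{j=1}^L\|b_j(\theta,\widehat u)-b_j(\theta_0,\widehat u)\|\le C\kappa\|\theta-\theta_0\|+2L(nG)^{-2}.
\]
Consequently, for any $\eta_n\to0$ and uniformly over $\|\theta-\theta_0\|\le\eta_n$,
\begin{equation}\label{eq:loc}
\Psi(\theta)=\Psi(\theta_0)-H_n(\theta-\theta_0)+o_p(1)\|\theta-\theta_0\|+o_p((nG)^{-1/2}).
\end{equation}

\medskip\noindent\emph{Step 3: the pilot.}
Let $h_g(\theta)=P_g(\theta,u_{g0})-P_{g0}$. On $\mathcal E$, the criterion $|Y_g-P_g(\theta,\widehat u_g)|_2^2$ differs from $|\xi_g-h_g(\theta)|_2^2$ by at most $C\tau$, uniformly in $\theta$ and $g$. Comparing $\widetilde\theta$ with $\theta_0$ gives
\begin{equation}\label{eq:basic}
\frac1G\sum_g|h_g(\widetilde\theta)|_2^2\le C\tau+2\sup_{\theta\in\Theta}\Big|\frac1{nG}\sum_g\xi_g'h_g(\theta)\Big| .
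\end{equation}
The process on the right is centered, has variance at most $1/(nG)$, and is $C$-Lipschitz on a compact set. Its supremum is thus $o_p(1)$. Subtracting the log-odds in \eqref{eq:ccp} gives, for some scalar $\nu$,
\[
\Lambda^{-1}(P_0+h)-\Lambda^{-1}(P_0)=\bb Rh+Z_0(\theta-\theta_0)+\nu\one .
\]
Hence
\begin{equation}\label{eq:id}
|MZ_g(\theta-\theta_0)|_2\le C|h_g(\theta)|_2 ,
\end{equation}
and Assumption \ref{as:rank}(i) implies $\widetilde\theta-\theta_0=o_p(1)$.

\medskip\noindent\emph{Step 4: part (a).}
The function $\Psi$ is continuous. Indeed, it is a finite sum over paths of outcomes, along each path the means $s^{(t)}$ do not depend on $\theta$, and $P$ is continuous in $(\theta,v)$ for each $s\in[0,1]$. By \eqref{eq:lin} and \eqref{eq:loc}, with probability tending to one the map $\theta\mapsto\theta+H_n^{-1}\Psi(\theta)$ sends the closed ball of radius $(nG)^{-1/4}$ about $\theta_0$ into itself. Brouwer's theorem then gives a zero of $\Psi$ in that ball. Since $\widehat\theta$ is at least as close to $\widetilde\theta$ as this zero is, $\widehat\theta$ is consistent.

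Substituting $\widehat\theta$ into \eqref{eq:loc} gives first $\widehat\theta-\theta_0=O_p((nG)^{-1/2})$ and then the stated expansion. Its leading term is a sum of $nG$ independent centered vectors with total covariance $V_n$. By \eqref{eq:T}, each has norm at most $C(dG)^{-1/2}\to0$. The Lindeberg--Feller theorem completes part (a).

\medskip\noindent\emph{Step 5: part (b).}
Since $(nG)^{-1/2}\le\tau$, the points $(\widehat\theta,\widehat u_g)$ are within $O_p(\tau)$ of the true ones in $|\cdot|_p$, uniformly in $g$. By Lemma \ref{lem:ccp}, all entries of $P_g$, $D_g^{-1}$ and $Z_g$ are estimated with uniform error $O_p(n^{1/p}\tau)=o_p(1)$. By \eqref{eq:res}, the errors in $\Pi_g$ and $\phi_g$ are uniformly $o_p(1)$ in the $q$-norms. Recall that $A^g=0$ unless $q=2$. It follows that the errors in $Z_g'\Pi_gZ_g/n$ and in $T_g/\sqrt n$ are uniformly $o_p(1)$ in Euclidean operator norm. This proves part (b).

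\medskip\noindent\emph{Step 6: part (c).}
The limit of the studentized statistic follows from (a) and (b) by passing to subsequences. Steps 1--4 apply to every sequence of configurations in the larger model that satisfies the assumptions with given constants. So the Kolmogorov distance between the law of $\sqrt{nG}\,a'(\widehat\theta-\theta_0)$ and $N(0,a'V_na)$ tends to zero uniformly over such configurations with $a'V_na\ge c$.

By Step 5, with probability tending to one $(\widehat\theta,\widehat u_1,\dots,\widehat u_G)$ is such a configuration, with $c$ and $c_1$ halved and with variance matrix $\widehat V$. Algorithm \ref{alg:boot} samples from it. The bootstrap law is therefore within $o_p(1)$ of $N(0,a'\widehat Va)$ in Kolmogorov distance, and (b) gives the claim.

Finally, if all $A^g=0$, then $MT_g=MZ_g$, so $\Omega_n\ge c(nG)^{-1}\sum_gZ_g'MZ_g$. As $H_n$ is bounded, the eigenvalues of $V_n$ are bounded away from zero.
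\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $\ell=1$ if $\lambda\ge1$, and otherwise choose $\ell\in(4/\bb_*,\lambda)$. Divide each group into pairs, and let $E$ be the permutation matrix that exchanges partners. Partners share a covariate value $x=\pm1$, and each value is taken by half of the pairs. With $t=(1-\ell)/n$, set
\[
W=(\ell+t)E+t(\one\one'-I).
\]
This matrix is symmetric and stochastic with zero diagonal. On the orthogonal complement of $\one$ its eigenvalues are $\ell$ and $-(\ell+2t)$, so $\|MW\|_2\le\lambda$ for large $n$.

If $P$ is constant on pairs, then $WP=\ell P+(1-\ell)\av P\one$. Such a $P$ is an equilibrium for the bounded fixed effect $\mu=-\bb\ell/2-\bb(1-\ell)\av P$ whenever the value $\pi$ of each pair solves
\[
\pi=\Lambda\big(\bb\ell(\pi-1/2)+\beta x\big).
\]
At $\theta_*=(\bb_*,0)'$ this equation has three simple roots. Indeed, the right side has slope $\bb_*\ell/4>1$ at the root $1/2$, and is strictly convex to its left and strictly concave to its right. For $\theta$ near $\theta_*$ the roots continue to distinct roots $\pi_1(\theta,x),\pi_2(\theta,x),\pi_3(\theta,x)$, which are continuous in $\theta$. The Vandermonde system
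\[
\sum_{k=1}^3w_k(\theta,x)\,\pi_k(\theta,x)^j=\frac13\sum_{k=1}^3\pi_k(\theta_*,x)^j,\qquad j=0,1,2,
\]
has a continuous solution, equal to $(1/3,1/3,1/3)$ at $\theta_*$. Fix $\theta_1\ne\theta_*$ in the interior of $\Theta$, close enough that all weights are at least $1/4$.

For $\theta\in\{\theta_*,\theta_1\}$, let every pair independently choose root $k$ with probability $w_k(\theta,x)$, and set the fixed effects as above. After averaging over this choice, the outcomes of different pairs are independent. The outcomes $(1,1)$, $(1,0)$ and $(0,1)$ of a pair have probabilities $\E\pi^2$, $\E\pi-\E\pi^2$ and $\E\pi-\E\pi^2$. The data therefore have exactly the same law under $\theta_*$ and $\theta_1$.

By the law of large numbers within groups, $(nG)^{-1}\sum_gZ_g'MZ_g$ converges in mean to the covariance matrix of $(\ell\pi,x)$, whatever $G$ is. This matrix is nonsingular, since $\pi$ is nondegenerate given $x$. So the selected configuration satisfies Assumptions \ref{as:basic} and \ref{as:rank}(i), for suitable constants, with probability tending to one.

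Put $\eta=\|\theta_1-\theta_*\|/2$. Under the common law, one of the events $\{\|\check\theta-\theta_*\|\ge\eta\}$ and $\{\|\check\theta-\theta_1\|\ge\eta\}$ has probability at least $1/2$. Some admissible configuration thus has error probability at least $1/2-o(1)$.\qed

\subsection{Proof of Corollary \ref{cor:latent}}

Apply \eqref{eq:basic} and \eqref{eq:id} to each group separately, with its own slope $\theta_{g0}$. Hoeffding's inequality, with a union bound over the groups and over an $n^{-1}$-net of $\Theta$, gives
\[
\max_g\sup_{\theta\in\Theta}|n^{-1}\xi_g'h_g(\theta)|\le C\sqrt{\log(nG)/n}\le C\tau
\]
with probability tending to one. Hence $\max_g\|\widetilde\theta_g-\theta_{g0}\|\le C\tau^{1/2}$ with probability tending to one. The linking radius is $\tau^{1/4}\to0$, so for large $n$ two groups are then linked exactly when they belong to the same cluster. On this event the procedures coincide with those based on the true clusters.\qed

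\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:ccp}}

For each $P\in[0,1]^n$ there is exactly one $\mu$ for which the right side of the first equation in \eqref{eq:ccp} has mean $s$, and this $\mu$ is continuous in $P$. Brouwer's theorem gives a solution. If $P$ and $P'$ are two solutions, then $\Lambda^{-1}(P)-\Lambda^{-1}(P')=D^{-1}(P-P')$ for a diagonal $D$ with diagonal entries in $(0,1/4]$. Thus $(D^{-1}-\bb R)(P-P')$ is a multiple of $\one$ and $\av{P-P'}=0$, so \eqref{eq:stab} forces $P=P'$. The Jacobian of the log-odds form of \eqref{eq:ccp} in $(P,\mu)$ is the invertible system \eqref{eq:border}. The analytic implicit function theorem gives analyticity and \eqref{eq:dP}.

At the center, \eqref{eq:stab} gives $\|\Pi_0\|_\alpha+|\phi_0|_\alpha\le C$ for $\alpha\in\{p,q\}$. The bound extends to complex vectors by separating real and imaginary parts. For small $|x|_\infty$, write
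\[
\Lambda^{-1}(P_0+x)-\Lambda^{-1}(P_0)=D_0^{-1}x+N(x),
\]
where $N$ is holomorphic, acts coordinatewise, vanishes at zero, and has $|N_i'(x_i)|\le C|x_i|$. For $P=P_0+x$, system \eqref{eq:ccp} becomes
\begin{equation}\label{eq:fp}
x=\Pi_0\big[Z_0(\theta-\theta^\circ)+\bb(v-v^\circ)+(\bb-\bb^\circ)Rx-N(x)\big]+\phi_0(s-s^\circ),
\end{equation}
where $\omega_0=(\theta^\circ,v^\circ,s^\circ)$.

For $\omega\in\B(r)$ with $r\le1$, the right side at $x=0$ has $p$-norm at most $C_1rn^{-1/p}$. On the set $|x|_p\le2C_1rn^{-1/p}$ we have $|x|_\infty\le2C_1r$. The derivative of the right side in $x$ therefore has operator norm at most $Cr$ there, for both $\alpha=p$ and $\alpha=q$. Choose $r$ so small that this is at most $1/2$ and that $2C_1r$ is less than half the distance of the entries of $P_0$ from $\{0,1\}$.

The map is then a contraction of this set. Its iterates from zero are holomorphic in $\omega$ and converge uniformly. Their limit is holomorphic, and at real points with $\theta\in\Theta$ it is real and gives the solution of \eqref{eq:ccp}. The bounds on $P$ and $Z$ follow from $|x|_\infty\le2C_1r$ and $|v-v^\circ|_\infty\le r$. Differentiating \eqref{eq:fp} gives $|dP[\dot\omega]|_\alpha\le\frac12|dP[\dot\omega]|_\alpha+C|\dot\omega|_\alpha$.\qed

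\subsection{Proof of Lemma \ref{lem:bern}}

For $|\pi|<2$, consider $t=z(1-z)^{-\pi}$. On a disc $|z|\le r_0<1$ that does not depend on $\pi$, we have $|dt/dz-1|\le1/2$. The map is injective on this disc, satisfies $|z|/2\le|t|\le3|z|/2$, and covers $|t|<r_0/2$. Its inverse $z(\pi,t)$ is jointly holomorphic and vanishes only at $t=0$. With $U$ uniform on $[0,2\pi]$ (here $\pi$ is the usual constant), define
\[
\wY(\pi)=1\big/z(\pi,r_0e^{\mathrm iU}/4).
\]
By compactness, $\wY$ and its derivatives in $\pi$ and $U$ are bounded for $|\pi|\le1$. For $k\ge1$, the change of variables used in Lagrange inversion gives
\[
\E\wY(\pi)^k=\operatorname*{Res}_{t=0}\ z(\pi,t)^{-k}\frac{dt}t=\operatorname*{Res}_{z=0}\ z^{-k}\Big(\frac1z+\frac\pi{1-z}\Big)dz=\pi .
\]
These are the Bernoulli moments. By independence, every polynomial has the same mean at $Y$ as at $\wY=\wY(P)$. Applying this to $Q$ and to $(Q-\E Q(Y))^2$ gives
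\[
\operatorname{Var}Q(Y)=\E\big(Q(\wY)-\E Q(\wY)\big)^2\le\E\big|Q(\wY)-\E Q(\wY)\big|^2\le\sum_i\E\big|\partial_{U_i}Q(\wY)\big|^2 .
\]
The last step follows from Parseval's identity on the $n$-dimensional torus, since every nonzero integer frequency has length at least one. The chain rule bounds the final sum by $C\E\|\nabla Q(\wY)\|^2$.\qed

\subsection{Proof of Lemma \ref{lem:noise}}

Every row and column of $A$ has squared Euclidean norm at most $C/d$, and so does the row $\one'/n$. By Hoeffding's inequality, each of the $n+1$ coordinates of $Sx$ has $L^k$-norm at most $C\sqrt{k/d}$. For $k=2m+2\ge\log(n+1)$, their maximum has $L^k$-norm at most $(n+1)^{1/k}C\sqrt{k/d}\le C\tau$.

In the other three bounds we may use the $2$-norm for the $A$-component, since $A=0$ if $q=\infty$. Independence gives
\[
\E|A(x\odot h)|_2^2\le\frac Cn\sum_l|h_l|^2\sum_iA_{il}^2\le\frac{C|h|_2^2}d,\qquad\E|\av{x\odot h}|^2\le\frac{C|h|_2^2}n .
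\]
The last two bounds follow from $\|A\|_2\le C$, $|Ae_i|_2^2\le C/(nd)$ and $\av{e_i}=1/n$.\qed

\subsection{Proof of Lemma \ref{lem:iter}}

\emph{Part (a).} The bound $[F]_r\le C$ follows from Lemma \ref{lem:ccp} and the product rule. Let $f$ be holomorphic on $\B(t)$ with $t\le r$, and affine in $y$. Take $\omega\in\B(t-\delta)$, $|y|_\infty\le C_Y$ and $1\le k\le m$. On the disc $|z|\le1/\chi$,
\[
\|f(\omega+z\zeta,y)-f(\omega,y)\|\le[f]_t\,|z\zeta|_q\le[f]_t .
\]
Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
\|Q_kf(\omega,y)\|\le[f]_t\,\chi^k ,
\end{equation}
and this holds for $k>m$ as well.

Now set $y=\wY(P(\omega))$ and differentiate in a nonrandom direction $\dot\omega$. With $\dot P=dP[\dot\omega]$, the derivatives of $y$ and $\zeta$ are
\[
\dot y=\partial_\pi\wY\odot\dot P,\qquad\dot\zeta=S\big((\partial_\pi\wY-\one)\odot\dot P\big).
\]
Differentiating $\E\wY(\pi)=\pi$ shows that the entries of $\partial_\pi\wY-\one$ are centered. They are also independent and bounded. Lemmas \ref{lem:ccp} and \ref{lem:noise} thus give $|\dot y|_2\le C|\dot\omega|_q$ and $\E|\dot\zeta|_q^2\le C\kappa^2|\dot\omega|_q^2$.

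The total derivative of $Q_kf(\omega,\wY(P(\omega)))$ is the coefficient of $z^k$ in $df[\dot\omega,\dot y]+z\,df[\dot\zeta,0]$, with $df$ evaluated at $(\omega+z\zeta,y)$. By Cauchy's estimate, its norm is at most
\[
[f]_t\big(C|\dot\omega|_q\,\chi^k+|\dot\zeta|_q\,\chi^{k-1}\big).
\]
Differentiation commutes with the expectation, which is the integral of a smooth function over a torus. By \eqref{eq:chi}, \eqref{eq:cauchy} and the Cauchy--Schwarz inequality, both the supremum over $\B(t-\delta)$ and the seminorm $[\cdot]_{t-\delta}$ of $\omega\mapsto\E Q_kf(\omega,\wY(P(\omega)))$ are at most $C\kappa^k[f]_t$.

Let $N_j=\sup_{\B(r_j)}\|f_j\|+[f_j]_{r_j}$. Summing over $k$ gives $N_1\le C\kappa$. For $j\ge1$, $f_j$ does not depend on $y$ and $\E\zeta=0$, so the term $k=1$ vanishes identically. Hence $N_{j+1}\le C\kappa^2N_j$, which proves (a).

\medskip\noindent\emph{Parts (b) and (c).} Each draw changes $|v|_\infty$ by at most $C$, and $\|F\|\le C(1+|v|_\infty)$ at binary $y$. So \eqref{eq:bchain} gives $\|b_j\|\le C2^j(1+j)\le C3^j$ whenever $|v|_\infty$ is bounded by a constant, for all $s\in[0,1]$.

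Let $\eta_j$ be the supremum of $\|b_j-f_j\|$ over the real points of $\B(r_j)$ that have the same $\theta$ as the center. Then $\eta_0=0$. Take such a point $\omega\in\B(r_{j+1})$, where $j\le L$, and a draw at $\omega$, so that $(\theta,u^*)=\omega+\zeta$. We claim that
\begin{equation}\label{eq:trunc}
\Big\|b_j(\omega+\zeta,Y^*)-\sum_{k=0}^mQ_kf_j(\omega,Y^*)\Big\|\le\eta_j+C_23^j(2\chi)^{m+1}.
\end{equation}
By (a), the functions $f_j$ and their seminorms are bounded uniformly in $j$. If $\chi\le1/2$, then $\omega+\zeta\in\B(r_j)$. Replacing $b_j$ by $f_j$ costs at most $\eta_j$, and \eqref{eq:cauchy} bounds the tail of the Taylor series by $C\chi^{m+1}$. If $\chi>1/2$, the left side is at most $C3^j+C\sum_{k=0}^m\chi^k\le C3^j(2\chi)^{m+1}$. This proves \eqref{eq:trunc}.

By Lemma \ref{lem:bern}, the sum in \eqref{eq:trunc} has expectation $\E f_j(\omega,Y^*)+f_{j+1}(\omega)$. By \eqref{eq:brec}, the first term has expectation $\E b_j(\omega,Y^*)+b_{j+1}(\omega)$. With \eqref{eq:chi} we obtain
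\[
\eta_{j+1}\le2\eta_j+C_23^j(2\kappa)^{m+1},\qquad\text{and so}\qquad\eta_j\le C_23^j(2\kappa)^{m+1}.
\]
Since $j\le L\le m$, both $\eta_j$ and the expectation of the right side of \eqref{eq:trunc} are at most $2C_2(6\kappa)^{m+1}$. This is below $(nG)^{-2}$ for large $n$, because $\kappa\to0$ and $m\ge\log(nG)$.\qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aguirregabiria, V. and P. Mira (2007). Sequential estimation of dynamic discrete games. \emph{Econometrica} 75.
\item Bauerschmidt, R., T. Bodineau and B. Dagallier (2023). Kawasaki dynamics beyond the uniqueness threshold. arXiv preprint.
\item Berry, S. (1994). Estimating discrete-choice models of product differentiation. \emph{RAND Journal of Economics} 25.
\item Beyhum, J., G. Dhaene, C. Pakel and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.
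\item Bisin, A., A. Moro and G. Topa (2011). The empirical content of models with multiple equilibria in economies with social interactions. NBER working paper.
\item Bonhomme, S., K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Bonhomme, S., K. Jochmans and M. Weidner (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.
\item Bramoull\'e, Y., R. Kranton and M. D'Amours (2014). Strategic interaction and networks. \emph{American Economic Review} 104.
\item Brock, W. and S. Durlauf (2001). Discrete choice with social interactions. \emph{Review of Economic Studies} 68.
\item Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the American Mathematical Society} 195.
\item Hall, P. and M. Martin (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75.
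\item Higgins, A. and K. Jochmans (2024). Bootstrap inference for fixed-effect models. \emph{Econometrica} 92.
\item Jiao, J. and Y. Han (2020). Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Transactions on Information Theory} 66.
\item Koehler, F., H. Lee and A. Risteski (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. \emph{Conference on Learning Theory}.
\item Kojevnikov, D. and K. Song (2023). Econometric inference on a large Bayesian game with heterogeneous beliefs. \emph{Journal of Econometrics} 237.
\item Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \emph{Annals of Statistics} 50.
\item Koltchinskii, V. and M. Zhilova (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. \emph{Annals of Statistics} 49.
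\item Lee, L.-F., J. Li and X. Lin (2014). Binary choice models with social network under heterogeneous rational expectations. \emph{Review of Economics and Statistics} 96.
\item Lin, Z., Z. Shi and Y. Zheng (2026). Social interactions models with latent structures. arXiv:2602.06435.
\item Lin, Z. and H. Xu (2017). Estimation of social-influence-dependent peer pressure in a large network game. \emph{Econometrics Journal} 20.
\item Menzel, K. (2016). Inference for games with many players. \emph{Review of Economic Studies} 83.
\item Parise, F. and A. Ozdaglar (2019). A variational inequality framework for network games: existence, uniqueness, convergence and sensitivity analysis. \emph{Games and Economic Behavior} 114.
\item Qi, S. (2026). Identification and estimation of social interactions in binary choice games with egocentric network data. arXiv:2612.07787.
\item Volpe, O. (2026). Discrete choice with generalized social interactions. arXiv:2610.27324.
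\item Xu, H. (2018). Social interactions in large networks: a game theoretic approach. \emph{International Economic Review} 59.
\end{list}

\end{document}
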